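\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\wtd}{\widetilde}
\newcommand{\what}{\widehat}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ui}{\mathrm{ui}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\subspan}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{A Priori Relative Perturbation Bounds for Eigenspaces of Regular Matrix Pairs and Quadratic Hermitian Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the rotation of an eigenspace when a regular matrix pair $(A,B)$ is perturbed to $(A(I+E),B(I+F))$. Jordan blocks and interlaced complex eigenvalues are allowed. For $\|E\|_2+\|F\|_2$ below an explicit threshold, we remove the condition number of the perturbed canonical basis, and all other perturbed spectral data, from the $\sin\Theta$ theorem of Benner, Liang, Miodragovi\'c and Truhar. The new Frobenius norm bound is linear in the perturbation. Below a smaller, norm-dependent threshold we obtain a bound in every unitarily invariant norm. Its constant is independent of the dimension for the Schatten $p$-norms, $1<p<\infty$. In general it contains a term $\pi^{-1}\log s$, where $s$ counts the binary orders of magnitude met by a set separating the two groups of eigenvalues. Hermitian examples show that the power of the relative gap is sharp, and that so is the logarithmic term in the spectral norm. The results apply to Hermitian quadratic eigenvalue problems with nonsingular mass and stiffness matrices.
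\end{abstract}

\section{Introduction}

Models of damped and gyroscopic vibration lead to the quadratic eigenvalue problem (QEP)
\begin{equation}\label{eq:QEP}
(\lambda^2M+\lambda C+K)x=0,\qquad x\ne0;
\end{equation}
see the survey \cite{TM}. When the coefficients are Hermitian and $M,K$ are nonsingular, \eqref{eq:QEP} can be linearized by a regular Hermitian pair $(A,B)$. This pair is usually indefinite, so it may have non-real eigenvalues and Jordan blocks. Our aim is to bound the rotation of its eigenspaces using only the relative size of the perturbation and the spectral data of the unperturbed pair.

In absolute perturbation theory, bounds that use only unperturbed data are classical \cite{DK,Stewart,Demmel,SS}; a more recent one, based on pseudospectra, is due to Karow and Kressner \cite{KK}. They compare the perturbation with an absolute separation, which is restrictive when the eigenvalues differ widely in magnitude. For diagonalizable matrices, Lyu and Wang \cite{LW} give an absolute bound free of the conditioning of the perturbed eigenvectors. In it the gap is raised to the dimension of the subspace.

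In relative perturbation theory, Li \cite{Li98,Li99} bounded eigenspaces of Hermitian matrices through structured Sylvester equations; \cite{Li99} treats all unitarily invariant norms for interlaced positive spectra. The $\sin2\Theta$ theorem of Truhar and Li \cite{TL} uses the gap of only one of two Hermitian matrices. Definite pairs are studied in \cite{GTV,TrM,MTK}. Eisenstat and Ipsen \cite{EI} treat a single perturbed eigenvector of a diagonalizable matrix. Ipsen \cite{Ipsen} treats general matrices, with a separation that involves the perturbed matrix.

The closest earlier result is the main theorem of Benner, Liang, Miodragovi\'c and Truhar \cite[Theorem~3.1]{BLMT}. For Hermitian pairs $(A,B)$ and $(A+\delta A,B+\delta B)$ with $A,B$ nonsingular, it reads
\begin{equation}\label{eq:old}
\|\sin\Theta\|_F\le\kappa_2(X)\kappa_2(\wtd X)
\bigl(\phi_1^{\max}\|A^{-1}\delta A\|_F+\phi_2^{\max}\|B^{-1}\delta B\|_F\bigr).
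\end{equation}
Here $X$ and $\wtd X$ bring the two pairs to canonical form, and the $\phi_i^{\max}$ depend on the eigenvalues and block sizes of both pairs. The factor $\kappa_2(\wtd X)$ is not controlled by the size of the perturbation. If a perturbation of size $t$ splits a Jordan block of size $m$, then \eqref{eq:old} may give no better than order $t^{1/m}$. Even for a semisimple pair it can be arbitrarily large (Example~\ref{ex:split}). Other norms are treated in \cite[Theorem~3.2]{BLMT} only when an annulus separates the two groups of eigenvalues.

We assume $\delta A=AE$ and $\delta B=BF$, which is no restriction for nonsingular $A$ and $B$. Let $\gamma\le1/2$ measure the relative gap between the two groups (Definition~\ref{def:sep}), let $m_1,m_2$ be their largest Jordan block sizes, and put $m=\max\{m_1,m_2\}$ and $\kappa=\kappa_2(X)$. Our results are as follows.
\begin{enumerate}
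\item If $\kappa(\|E\|_2+\|F\|_2)\le\gamma^m/6$, then Theorem~\ref{thm:main}(a) gives
\[
\|\sin\Theta\|_F\le15\,\kappa^2\gamma^{-(m_1+m_2-1)}(\|E\|_F+\|F\|_F).
\]
\item Under a stronger, norm-dependent smallness condition, a bound of this kind holds in every unitarily invariant norm, however the groups interlace. The norm of a triangular truncation is added to the gap term. This extra term is bounded for each Schatten $p$-norm with $1<p<\infty$, and it is always at most $\pi^{-1}\log s+3/2$.
\item The exponent $m_1+m_2-1$ is sharp for Hermitian pairs and Hermitian perturbations. So is the term $\pi^{-1}\log s$ in the spectral norm, including its coefficient. The factor $\kappa^2$ is sharp if $m_1,m_2\ge2$, and the threshold in Theorem~\ref{thm:main}(a) is asymptotically sharp as $\gamma\to0$ if $m_1=m_2$.
\end{enumerate}
The upper bounds do not need the pair to be Hermitian. Unlike \eqref{eq:old}, they do need a small perturbation.

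The proofs combine several known ideas. Controlling a perturbed invariant subspace by resolvent bounds on a separating curve is the pseudospectral approach of \cite{Demmel,KK}. We measure the resolvent by a row and column bound modelled on the Row- and Col-bounded families of Junge, Le Merdy and Xu \cite{JLX}, and estimate that bound by the Fourier method of Bhatia, Davis and McIntosh \cite{BDM}; see also \cite{Li99}. The facts on triangular truncation come from \cite{GK,KP,Mathias}.

Section~\ref{sec:can} fixes the canonical form and the notion of gap. Section~\ref{sec:pair} contains the bounds for matrix pairs and their sharpness. Section~\ref{sec:QEP} transfers them to the QEP. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:con}.

\medskip
\textbf{Notation.} The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\kappa_2$ is the spectral condition number. A unitarily invariant norm $\|\cdot\|_\ui$ on $\mathbb C^{n\times n}$ is normalized by $\|e_1e_1^T\|_\ui=1$ and applied to smaller matrices by padding with zeros. The entrywise product is $\circ$, and $\log$ is the natural logarithm. The matrix $N_k$ of order $k$ has ones on the first subdiagonal, $\Pi_k$ has ones on the antidiagonal, and their other entries are zero. We often omit the order. An \emph{eigenspace} of the pair $(A,B)=A-\lambda B$ is the right deflating subspace belonging to a set of eigenvalues. The diagonal matrix of canonical angles between two subspaces of equal dimension is $\Theta$. If $Q$ is an orthonormal basis of either subspace and $Q_\perp$ is one of the orthogonal complement of the other, then $\|\sin\Theta\|_\ui=\|Q_\perp^HQ\|_\ui$.

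\section{Canonical forms and separation of eigenvalues}\label{sec:can}

We use the Weierstrass form \cite[Chapter~VI]{SS}, with the Jordan chains scaled relative to the eigenvalue as in \cite{BLMT}.

\begin{lemma}\label{lm:can}
For a regular pair $(A,B)$ of order $n$ there are nonsingular $X,Z$ such that
\begin{equation}\label{eq:can}
(ZAX,ZBX)=(R,L)=\bigoplus_j(R_j,L_j),
\end{equation}
where the $j$th block has eigenvalue $\lambda_j$ and is of one of the following types:
\begin{description}
\item[W1.] $(\lambda_j(I+N),I)$, with $\lambda_j\ne0,\infty$;
\item[W2.] $(N,I)$, with $\lambda_j=0$;
\item[W3.] $(I,N)$, with $\lambda_j=\infty$.
\end{description}
\end{lemma}

The Hermitian canonical form in \cite[Lemma~2.2]{BLMT} becomes \eqref{eq:can} if we multiply each of its blocks on the left by $\pm\Pi$ and apply a diagonal unitary similarity. So every value of $\kappa_2(X)$ allowed in \eqref{eq:old} is allowed below.

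To the $j$th block we attach the function
\[
h_j(u)=\lambda_j(1+u),\qquad h_j(u)=u,\qquad h_j(u)=1/u,
\]
for the types W1, W2, W3, respectively. There is one exception: for a $1\times1$ block of type W2 or W3 we put $h_j(u)\equiv\lambda_j$. Given $\gamma$, the \emph{disc} of the block is $\{h_j(u):|u|<\gamma\}$. An \emph{octave} is a set $\{z:2^k\le|z|<2^{k+1}\}$ with $k\in\mathbb Z$.

\begin{definition}\label{def:sep}
Let the spectrum be the disjoint union of nonempty sets $\sigma_1,\sigma_2$, and let $0<\gamma\le1/2$. A compact set $\Gamma\subset\mathbb C\setminus\{0\}$ is a \emph{$\gamma$-separator} if it misses the disc of every block and no component of $(\mathbb C\cup\{\infty\})\setminus\Gamma$ meets both $\sigma_1$ and $\sigma_2$. The union of the components that meet $\sigma_i$ is denoted by $\cD_i$.
\end{definition}

Thus $\partial\cD_i\subset\Gamma$, and the disc of a block with eigenvalue in $\sigma_i$ lies in $\cD_i$.

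\begin{remark}\label{rk:sep}
Small circles around the points of the group not containing $\infty$ form a $\gamma$-separator for all sufficiently small $\gamma$. If $A$ and $B$ are nonsingular, we can take
\[
\gamma=\min\Bigl\{\frac12,\ \min_{\lambda\in\sigma_1,\ \mu\in\sigma_2}\frac{|\lambda-\mu|}{|\lambda|+|\mu|}\Bigr\}.
\]
Indeed, discs from different groups are then disjoint, so the boundary of the union of the discs of either group is a $\gamma$-separator. Choosing the smaller group, it meets at most $3\min\{\#\sigma_1,\#\sigma_2\}$ octaves. A separator that is a circle centred at $0$ meets one octave.
\end{remark}

\section{Relative perturbation bounds for a regular matrix pair}\label{sec:pair}

\subsection{Bounds for the structured Sylvester equation}

If $D=\diag(z_1,z_2,\dots)$ and no $z_i$ is an eigenvalue of $H$, then the structured Sylvester equation $DY-YH=DW$ is solved by multiplying the $i$th row of $W$ by $z_i(z_iI-H)^{-1}$. This suggests the following way to measure a matrix function.

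Fix $\|\cdot\|_\ui$, and let all matrices have at most $n$ rows and $n$ columns. For a bounded matrix function $G$ on a set $\Omega$, let $[G]_\Omega$ be the least $c$ such that
\[
\Bigl\|\sum_ie_ie_i^TW\,G(z_i)\Bigr\|_\ui\le c\|W\|_\ui
\quad\text{and}\quad
\Bigl\|\sum_iG(z_i)\,We_ie_i^T\Bigr\|_\ui\le c\|W\|_\ui
\]
for all $z_i\in\Omega$ and, in each inequality, all $W$ of matching size. We write $[G]$ for $[G]_\Gamma$.

\begin{lemma}\label{lm:calc}
\begin{enumerate}[(a)]
\item The quantity $[\,\cdot\,]_\Omega$ is subadditive and submultiplicative. It is at least $\sup_\Omega\|G(z)\|_2$, with equality if $G$ is constant or the norm is the Frobenius norm.
\item If $G$ is holomorphic near $\cD_k\cup\Gamma$, where $k=1$ or $2$, then $[G]_{\cD_k\cup\Gamma}=[G]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed points $z_i$, the map defined by a sum or product of functions is the sum or composition of the individual maps. Taking $W$ with a single row gives the lower bound. The reverse inequality is the ideal property of the norm when $G$ is constant. For the Frobenius norm it follows row by row, or column by column.

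For (b), the left-hand sides in the definition are continuous subharmonic functions of each $z_i$. By the maximum principle we can move the points to $\Gamma$, one at a time, without decreasing the norm.
\end{proof}

We apply this to the relative resolvents
\[
S(z)=(R-zL)^{-1}R,\qquad T(z)=z(zL-R)^{-1}L=I-S(z).
\]
They are block diagonal, and their blocks satisfy
\begin{equation}\label{eq:blocks}
\begin{aligned}
T_j(\lambda_j(1+u))&=(1+u)(uI-N)^{-1}&&\text{for type W1},\\
T_j(u)&=u(uI-N)^{-1}&&\text{for type W2},\\
S_j(1/u)&=u(uI-N)^{-1}&&\text{for type W3}.
\end{aligned}
\end{equation}

A \emph{staircase with $s$ steps} is a zero--one matrix $\Sigma=(\mathbf 1_{a_l<b_i})_{i,l}$, where $a_l,b_i$ are real and the $b_i$ take at most $s$ values. Let $\Delta$ be the supremum of $\|\Sigma\circ W\|_\ui/\|W\|_\ui$ over all such $\Sigma$ and all $W\ne0$.

\begin{lemma}\label{lm:key}
Let $m$ be the largest block size in \eqref{eq:can}, and let $\Gamma$ be a $\gamma$-separator that meets at most $s$ octaves.
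\begin{enumerate}[(a)]
\item On $\Gamma$, both $\|S(z)\|_2$ and $\|T(z)\|_2$ are at most
\[
\omega:=(1+\gamma)\sum_{k=1}^m\gamma^{-k},\qquad\text{and}\qquad
3\le\omega\le\frac{1+\gamma}{1-\gamma}\gamma^{-m}\le3\gamma^{-m}.
\]
\item There is a constant $c_m\ge3$, depending only on $m$, such that
\[
[S],\,[T]\le\beta:=\Delta+c_m\gamma^{-m},\qquad [zT'(z)]\le c_m\gamma^{-m-1}.
\]
\item In every unitarily invariant norm, $\Delta\le\pi^{-1}\log s+3/2$. For the Frobenius norm, $\Delta=1$. For the Schatten $p$-norm with $1<p<\infty$, $\Delta$ is bounded by a constant depending only on $p$.
\end{enumerate}
\end{lemma}

The proof is given in Appendix~\ref{app}. The absence of $\Delta$ from the bound on the derivative is what will make $\Delta$ an additive term in the main theorem.

\subsection{The main result}

We work under the following assumptions.
\begin{enumerate}[({H}1)]
\item The pair $(A,B)$ is regular. Its spectrum is the disjoint union of nonempty sets $\sigma_1,\sigma_2$, with $\infty\notin\sigma_1$ and $0\notin\sigma_2$. In \eqref{eq:can} the blocks for $\sigma_1$ come first, and $X=[X_1\ X_2]$ accordingly. We put $\cX_1=\subspan(X_1)$ and $r=\dim\cX_1$.
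\item The set $\Gamma$ is a $\gamma$-separator that meets at most $s$ octaves.
\item The perturbed pair is $(\wtd A,\wtd B)=(A(I+E),B(I+F))$.
\end{enumerate}
Let $m_i$ be the largest size of a block with eigenvalue in $\sigma_i$, and put
\begin{gather*}
m=\max\{m_1,m_2\},\qquad m_*=\min\{m_1,m_2\},\qquad \nu=m_1+m_2-1,\\
\kappa=\kappa_2(X),\qquad\varepsilon=\kappa(\|E\|_2+\|F\|_2).
\end{gather*}
The numbers $\omega,\beta,\Delta$ are those of Lemma~\ref{lm:key}.

\begin{remark}
The restriction on $0$ and $\infty$ in (H1) is also made in \cite{BLMT}. Assumption (H3) says that the ranges of $\delta A$ and $\delta B$ lie in those of $A$ and $B$. The version of \eqref{eq:old} for singular matrices in \cite{BLMT} uses pseudo-inverses and has no such assumption, but it fails without one; see Example~\ref{ex:sing}.
\end{remark}

\begin{theorem}\label{thm:main}
Assume (H1)--(H3) and $\omega\varepsilon<1$. Then $(\wtd A,\wtd B)$ is regular and has $r$ eigenvalues in $\cD_1$ and $n-r$ in $\cD_2$, counted with multiplicity. Let $\wtd\cX_1$ be its eigenspace for the eigenvalues in $\cD_1$, and let $\Theta=\Theta(\cX_1,\wtd\cX_1)$. There is a constant $c_m'$, depending only on $m$, such that the following hold.
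\begin{enumerate}[(a)]
\item In the Frobenius norm,
\begin{equation}\label{eq:F}
\|\sin\Theta\|_F\le\kappa^2\,\frac{1+\varepsilon}{1-\varepsilon}\cdot
\frac{\omega\sum_{k=0}^{m_*-1}\gamma^{-k}}{1-\omega\varepsilon}\,(\|E\|_F+\|F\|_F),
\end{equation}
where $\omega\sum_{k=0}^{m_*-1}\gamma^{-k}\le(1+\gamma)(1-\gamma)^{-2}\gamma^{-\nu}\le6\gamma^{-\nu}$.
\item In every unitarily invariant norm for which $\beta\varepsilon\le1/2$,
\begin{equation}\label{eq:UI}
\|\sin\Theta\|_\ui\le\kappa^2\,\frac{\Delta+c_m'\gamma^{-\nu}}{1-\beta\varepsilon}\,(\|E\|_\ui+\|F\|_\ui).
\end{equation}
\item In the spectral norm, with no further condition,
\begin{equation}\label{eq:two}
\|\sin\Theta\|_2\le2\kappa^2\Bigl(\frac{\log s}{\pi}+\frac32+c_m'\gamma^{-\nu}\Bigr)(\|E\|_2+\|F\|_2).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the splitting persists.}
Put $\what E=X^{-1}EX$ and $\what F=X^{-1}FX$. Then
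\[
\|\what E\|_2+\|\what F\|_2\le\varepsilon<\tfrac13,\qquad
\|\what E\|_\ui+\|\what F\|_\ui\le\eta:=\kappa(\|E\|_\ui+\|F\|_\ui).
\]
Let $(\wtd R,\wtd L)=(Z\wtd AX,Z\wtd BX)=(R(I+\what E),L(I+\what F))$. We have
\begin{equation}\label{eq:fact}
\wtd R-z\wtd L=(R-zL)\bigl(I+S(z)\what E+T(z)\what F\bigr).
\end{equation}
By Lemma~\ref{lm:key}(a), the right side is nonsingular on $\Gamma$. The same holds with $t\what E,t\what F$ in place of $\what E,\what F$, for $0\le t\le1$. These pairs are therefore regular, and their eigenvalues move continuously on the Riemann sphere without meeting $\Gamma$. This proves the first assertion.

\emph{Step 2: reduction to canonical coordinates.}
By the generalized Schur decomposition there are unitary matrices $Q$ and $U=[U_1\ U_2]$, with $\subspan(U_1)=X^{-1}\wtd\cX_1$, such that $Q^H\wtd RU$ and $Q^H\wtd LU$ are block upper triangular. Write $I_n=[J_1\ J_2]$, where $J_1$ has $r$ columns. Let $\what\Theta$ contain the angles between $\subspan(J_1)$ and $\subspan(U_1)$, and put
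\[
Y=J_2^HU_1,\qquad \check Y=U_2^HJ_1,\qquad\text{so that}\quad
\|Y\|_\ui=\|\check Y\|_\ui=\|\sin\what\Theta\|_\ui .
\]
Orthonormal bases of $\cX_1$ and $\wtd\cX_1^\perp$ have the forms $XJ_1G_1$ and $X^{-H}U_2G_2$, where necessarily $\|G_1\|_2\le\|X^{-1}\|_2$ and $\|G_2\|_2\le\|X\|_2$. Hence
\begin{equation}\label{eq:transfer}
\|\sin\Theta\|_\ui=\|G_2^H\check YG_1\|_\ui\le\kappa\|\sin\what\Theta\|_\ui .
\end{equation}
It suffices to bound $\sin\what\Theta$ by the right sides of \eqref{eq:F}--\eqref{eq:two} divided by $\kappa$.

\emph{Step 3: the perturbed resolvents.}
Define $\wtd S,\wtd T$ for $(\wtd R,\wtd L)$ as $S,T$ were defined for $(R,L)$, and let $V=(I+S\what E+T\what F)^{-1}$. By \eqref{eq:fact}, $\wtd S=VS(I+\what E)$ and $\wtd T=VT(I+\what F)$. Rearranging the identity $V^{-1}\wtd T=T(I+\what F)$, and differentiating it, we obtain two identities of rational functions:
\begin{align}
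\wtd T-T&=T\what F\wtd S-S\what E\wtd T,\label{eq:id}\\
\wtd T'&=VT'(I+\what F\wtd S+\what E\wtd T).\label{eq:der}
\end{align}
Put $b=\omega$ in case (a) and $b=\beta$ in case (b). In both cases $[S],[T]\le b$ and $b\varepsilon<1$. The Neumann series and Lemma~\ref{lm:calc}(a) give
\begin{equation}\label{eq:tb}
[V]\le\frac1{1-b\varepsilon},\qquad
[\wtd S],\,[\wtd T]\le\wtd b:=\frac{b(1+\varepsilon)}{1-b\varepsilon}.
\end{equation}
In case (b), $[V]\le2$ and $1+\varepsilon\wtd b\le3$, so \eqref{eq:der} gives
\begin{equation}\label{eq:tder}
[z\wtd T']\le6c_m\gamma^{-m-1}.
\end{equation}

The matrix $U^H\wtd TU$ is block upper triangular. Its diagonal blocks $\wtd T_{11},\wtd T_{22}$ satisfy
\[
\wtd TU_1=U_1\wtd T_{11},\qquad U_2^H\wtd T=\wtd T_{22}U_2^H,
\]
and they are the functions $T$ of the two diagonal pairs in the Schur form. Put $\wtd S_{ii}=I-\wtd T_{ii}$. The first diagonal pair has all its eigenvalues in $\cD_1$. So $\wtd T_{11}$ and $z\wtd T_{11}'$ are holomorphic near $\cD_2\cup\Gamma$, and $\wtd S_{11}(\infty)=0$ if $\infty\in\sigma_2$. Likewise $\wtd T_{22}$ and $z\wtd T_{22}'$ are holomorphic near $\cD_1\cup\Gamma$, and $\wtd T_{22}(0)=0$ if $0\in\sigma_1$.

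By Lemma~\ref{lm:calc}, the bounds in \eqref{eq:tb} and \eqref{eq:tder} therefore hold for $\wtd S_{11},\wtd T_{11},z\wtd T_{11}'$ on all of $\cD_2\cup\Gamma$, and for $\wtd S_{22},\wtd T_{22},z\wtd T_{22}'$ on all of $\cD_1\cup\Gamma$. This replaces the use of a canonical form of the perturbed pair.

\emph{Step 4: the case $m_2\le m_1$.}
Take a block with $\lambda_j\in\sigma_2$. Let $Y_j,E_j,F_j$ be the corresponding block rows of $U_1,\what EU_1,\what FU_1$, and put
\[
\Phi_j(z)=E_j\wtd T_{11}(z)+F_j\wtd S_{11}(z).
\]
Multiply \eqref{eq:id} on the right by $U_1$ and take this block row. The result can be written in either of the forms
\[
T_j(Y_j+\Phi_j)=(Y_j+E_j)\wtd T_{11},\qquad
S_j(Y_j+\Phi_j)=(Y_j+F_j)\wtd S_{11}.
\]
For type W1 substitute $z=\lambda_j(1+u)$ in the first form. For type W3 substitute $z=1/u$ in the second, and recall that $\wtd S_{11}(\infty)=0$. In both cases \eqref{eq:blocks} shows that $(uI-N)^{-1}(Y_j+\Phi_j)$ is holomorphic at $u=0$. Its residue vanishes, so
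\[
Y_j=-\sum_{k\ge0}N^k\Phi_{j,k},
\]
where $\Phi_{j,k}$ is the $k$th Taylor coefficient of $\Phi_j(h_j(u))$. For a $1\times1$ block only $\Phi_{j,0}=\Phi_j(\lambda_j)$ occurs, so the formula also holds when $h_j$ is constant.

Let $\Psi(u)=\sum_k\Psi_ku^k$ have the block rows $\Phi_j(h_j(u))$, $\lambda_j\in\sigma_2$. A direct sum of shifts is a contraction, and hence
\begin{equation}\label{eq:sum}
\|Y\|_\ui\le\sum_{k=0}^{m_*-1}\|\Psi_k\|_\ui .
\end{equation}
For $|u|\le\gamma$ all the points $h_j(u)$ lie in $\cD_2\cup\Gamma$, so $\|\Psi(u)\|_\ui\le\wtd b\eta$ by Step~3. Cauchy's estimate gives
\begin{equation}\label{eq:cauchy}
\|\Psi_k\|_\ui\le\gamma^{-k}\,\wtd b\,\eta .
\end{equation}

In case (b) we need a better estimate for $k\ge1$. Split $\Psi=\Psi^{\rm f}+\Psi^\infty$ into the rows of type W1 and those of type W3. The nonzero block rows of $(1+u)\frac{d}{du}\Psi^{\rm f}(u)$ are $(E_j-F_j)\,z\wtd T_{11}'(z)$ at $z=h_j(u)$. Since $|1+u|\ge1/2$, \eqref{eq:tder} and Cauchy's estimate give
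\[
k\|\Psi_k^{\rm f}\|_\ui\le\gamma^{1-k}\cdot12c_m\gamma^{-m-1}\eta .
\]
The nonconstant rows of $\Psi^\infty$ are all evaluated at the same point $1/u$. For them we need only the spectral norms of $\wtd S_{11}$ and $\wtd T_{11}$. By Step~3 for the Frobenius norm, and because $3\le\omega\le\beta$, these are at most $\omega(1+\varepsilon)/(1-\omega\varepsilon)\le7\gamma^{-m}$. Altogether,
\begin{equation}\label{eq:cauchy2}
\|\Psi_k\|_\ui\le(12c_m+7)\gamma^{-m-k}\eta,\qquad k\ge1 .
\end{equation}

\emph{Step 5: the case $m_1<m_2$.}
Here we expand at the eigenvalues in $\sigma_1$. Put $\check E=(I+\what E)^{-1}\what E$ and $\check F=(I+\what F)^{-1}\what F$. Then $\|\check E\|_\ui+\|\check F\|_\ui\le\eta/(1-\varepsilon)$ and $(R,L)=(\wtd R(I-\check E),\wtd L(I-\check F))$. Exchanging the two pairs in \eqref{eq:id} gives
\[
\wtd T-T=\wtd T\check FS-\wtd S\check ET .
\]
For $\lambda_j\in\sigma_1$, let $\check Y_j,\check E_j,\check F_j$ be the corresponding block columns of $U_2^H$, $U_2^H\check E$, $U_2^H\check F$, and put $\check\Phi_j=\wtd S_{22}\check E_j+\wtd T_{22}\check F_j$. Multiplying on the left by $U_2^H$ yields
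\[
(\check Y_j-\check\Phi_j)T_j=\wtd T_{22}(\check Y_j-\check F_j).
\]
By \eqref{eq:blocks}, and since $\wtd T_{22}(0)=0$ for type W2, the function $(\check Y_j-\check\Phi_j)(uI-N)^{-1}$ is holomorphic at $u=0$. Thus $\check Y_j=\sum_k\check\Phi_{j,k}N^k$, where the $\check\Phi_{j,k}$ are the Taylor coefficients of $\check\Phi_j(h_j(u))$.

Now let $\Psi(u)$ have the block columns $\check\Phi_j(h_j(u))$. The estimates of Step~4 apply on $\cD_1\cup\Gamma$, using the column inequality in the definition of $[\,\cdot\,]$. They give \eqref{eq:sum}--\eqref{eq:cauchy2} with $\check Y$ in place of $Y$ and $\eta/(1-\varepsilon)$ in place of $\eta$.

\emph{Step 6: conclusion.}
In both cases we may use $\eta/(1-\varepsilon)$ in place of $\eta$. Then \eqref{eq:sum} and \eqref{eq:cauchy} give (a).

For (b), use \eqref{eq:cauchy} for $k=0$ and \eqref{eq:cauchy2} for $k\ge1$. Here $\varepsilon\le1/6$, so $\beta(1+\varepsilon)/(1-\varepsilon)\le\beta+2$. Since $m+m_*-1=\nu$,
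\[
\|\sin\what\Theta\|_\ui\le\Bigl(\frac{\beta+2}{1-\beta\varepsilon}+3(12c_m+7)\gamma^{-\nu}\Bigr)\eta .
\]
This proves (b) with $c_m'=37c_m+23$.

For (c), take $\beta$ for the spectral norm. If $\beta\varepsilon\le1/2$, apply (b). Otherwise $\|\sin\what\Theta\|_2\le1<2\beta\varepsilon$. Either way $\|\sin\what\Theta\|_2\le2(\Delta+c_m'\gamma^{-\nu})\varepsilon$, and Lemma~\ref{lm:key}(c) finishes the proof.
\end{proof}

Theorem~\ref{thm:main} combines the smallest gap with the largest blocks, while \eqref{eq:old} treats each pair of blocks separately. For smaller perturbations this finer dependence can be recovered, again without $\wtd X$. Write $(R,L)=(R^{(1)},I)\oplus(R^{(2)},L^{(2)})$ according to $\sigma_1,\sigma_2$, and define
\[
\cK W=(R^{(2)})^{-1}L^{(2)}WR^{(1)} .
\]
The eigenvalues of $\cK$ are the numbers $\lambda/\mu\ne1$, with $\lambda\in\sigma_1$ and $\mu\in\sigma_2$. Let $\tau_1$ and $\tau_2$ be the norms of $(I-\cK)^{-1}$ and $(I-\cK)^{-1}\cK$ induced by $\|\cdot\|_\ui$.

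\begin{theorem}\label{thm:fine}
Assume (H1)--(H3) and $\omega\varepsilon<1$. Let $\kappa\vartheta$ be the smaller of the right sides of \eqref{eq:F} and \eqref{eq:two}. If $\vartheta^2+\varepsilon<1$, then in every unitarily invariant norm
\[
\|\sin\Theta\|_\ui\le\kappa^2\,\frac{\tau_1\|E\|_\ui+\tau_2\|F\|_\ui}{1-\vartheta^2-\varepsilon}.
\]
\end{theorem}

\begin{proof}
Let $\theta$ be the largest angle in $\what\Theta$. The preceding proof gives $\sin\theta\le\vartheta$, so $\cos\theta>\varepsilon$. Hence $X^{-1}\wtd\cX_1$ is spanned by a matrix $W=\left[\begin{smallmatrix}I\\P\end{smallmatrix}\right]$, and $\|W\|_2=\|[-P\ \ I]\|_2=\sec\theta$. The matrix $G_E=I+J_1^H\what EW$ satisfies $\|G_E^{-1}\|_2\le(1-\varepsilon\sec\theta)^{-1}$. We can therefore write
\[
(I+\what E)W=\begin{bmatrix}I\\P_E\end{bmatrix}G_E,\qquad
P_E-P=[-P\ \ I]\,\what EWG_E^{-1},
\]
and
\[
\|P_E-P\|_\ui\le\frac{\|\what E\|_\ui}{\cos^2\theta-\varepsilon\cos\theta}
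\le\frac{\|\what E\|_\ui}{1-\vartheta^2-\varepsilon}.
\]
Define $G_F,P_F$ in the same way. Since $W$ spans a deflating subspace, the columns of
\[
\wtd RW=\begin{bmatrix}R^{(1)}\\R^{(2)}P_E\end{bmatrix}G_E
\quad\text{and}\quad
\wtd LW=\begin{bmatrix}I\\L^{(2)}P_F\end{bmatrix}G_F
\]
lie in one subspace of dimension $r$. The second matrix has rank $r$, so $R^{(2)}P_E=L^{(2)}P_FR^{(1)}$, that is, $P_E=\cK P_F$. Equivalently,
\begin{equation}\label{eq:P}
(I-\cK)P=\cK(P_F-P)-(P_E-P).
\end{equation}
The claim follows from $\|\sin\what\Theta\|_\ui\le\|P\|_\ui$ and \eqref{eq:transfer}.
\end{proof}

In the Frobenius norm, $\tau_1$ and $\tau_2$ are maxima over pairs of blocks. They are the exact norms of the solution operators that \cite[Lemma~3.1]{BLMT} estimates by $\phi_1$ and $\phi_2$, here formed from unperturbed blocks only.

\subsection{Sharpness for Hermitian pairs}

\begin{theorem}\label{thm:sharp}
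Let $0<\gamma\le1/2$. In each item below, $A$ and $B$ are Hermitian and nonsingular, (H1) and (H2) hold, $\delta A=0$, and $\delta B$ is Hermitian.
\begin{enumerate}[(a)]
\item Let $m_1,m_2$ and $\kappa\ge1$ be given, with $\kappa=1$ if $m_*=1$. There are a pair with these parameters and $s=1$, and perturbations $\delta B=tB_0$, such that in every unitarily invariant norm
\[
\liminf_{t\downarrow0}\frac{\|\sin\Theta\|_\ui}{\|F\|_\ui}\ge8^{-m}\kappa^2\gamma^{-\nu}.
\]
\item For every $s$ there are a pair with $\kappa=m=1$, and perturbations $\delta B=tB_0$, such that
\[
\liminf_{t\downarrow0}\frac{\|\sin\Theta\|_2}{\|F\|_2}\ge\frac{\log s-1}{\pi}.
\]
\item For every $m$ there are a pair with $m_1=m_2=m$ and $\kappa=1$, and a perturbation with $\omega\varepsilon\le(1+\gamma)/(1-\gamma)^2$, under which the two groups acquire a common eigenvalue on $\Gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
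In these examples $L=I$ and $E=0$. If $\delta B=tB_0$, then $P=O(t)$ by Theorem~\ref{thm:main}. With $\what F_{21}=J_2^H\what FJ_1$, equation \eqref{eq:P} gives $P=P_0+O(t^2)$, where
\begin{equation}\label{eq:first}
R^{(2)}P_0-P_0R^{(1)}=\what F_{21}R^{(1)} .
\end{equation}

(a) Put $\lambda=1-\gamma$ and $\mu=1+\gamma$. Let $\Xi_k=\diag(\kappa^{-1/2},1,\dots,1,\kappa^{1/2})$ have order $k$, with $\Xi_1=1$. Take
\begin{gather*}
R=\lambda(I+N_{m_1})\oplus\mu(I+N_{m_2}),\qquad X=\Xi_{m_1}\oplus\Xi_{m_2},\\
B=\Pi_{m_1}\oplus\Pi_{m_2},\qquad A=BXRX^{-1}=X^{-1}BRX^{-1}.
\end{gather*}
The matrix $A$ is real symmetric because $BR$ is. The circle $|z|=1-\gamma^2$ is a $\gamma$-separator.

Let $B_0$ be symmetric, with zero diagonal blocks and lower left block $e_{m_2}e_{m_1}^T$. Then $\|F\|_\ui\le2t$ and $\what F_{21}=\kappa t\,e_1e_{m_1}^T$. The solution of \eqref{eq:first} is
\[
P_0=\kappa t\sum_{a,b\ge0}\binom{a+b}{a}\frac{(-\mu)^a\lambda^{b+1}}{(2\gamma)^{a+b+1}}\,
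N^ae_1e_{m_1}^T(I+N)N^b .
\]
Only $a=m_2-1$ contributes to the $(m_2,1)$ entry, so all contributions have the same sign. The one with $b=m_1-1$ has modulus at least $\kappa t\,2^{-m_1}(2\gamma)^{-\nu}$. The space $\wtd\cX_1$ is the graph of $\Xi_{m_2}P\,\Xi_{m_1}^{-1}$, in which this entry is multiplied by $\kappa$. Since $m_1+\nu+1\le3m$, the claim follows.

(b) We use a Hilbert-type matrix, as in \cite{KP}. Put $\ell=\lceil s/2\rceil$, let $q\ge4$, and take $B=X=I_{2\ell}$ and
\[
A=\diag(q^2,q^4,\dots,q^{2\ell})\oplus\diag(q,q^3,\dots,q^{2\ell-1}).
\]
The $2\ell-1\le s$ circles $|z|=q^{j+1/2}$, $1\le j<2\ell$, form a $\gamma$-separator. Let $B_0$ be symmetric, with zero diagonal blocks and lower left block $H=\bigl(1/(l-i+\frac12)\bigr)_{i,l=1}^{\ell}$. This is a section of a Toeplitz matrix whose symbol $\ii\pi e^{-\ii\theta/2}$, $0<\theta<2\pi$, has modulus $\pi$. So $\|F\|_2\le\pi t$. By \eqref{eq:first},
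\[
(P_0)_{il}=t\,\frac{q^{2l}}{q^{2i-1}-q^{2l}}\,H_{il}.
\]
As $q\to\infty$, $-P_0/t$ tends to the upper triangular part of $H$. Testing on the vector of ones, the norm of that part is at least
\[
\frac1\ell\sum_{d=0}^{\ell-1}\frac{\ell-d}{d+1/2}\ge\log(2\ell+1)-1>\log s-1 .
\]
Any sufficiently large $q$ gives the claim.

(c) Take the pair of (a) with $\kappa=1$, and let $\delta B=t_1e_me_m^T\oplus t_2e_me_m^T$. The perturbed pair is still block diagonal, and
\begin{equation}\label{eq:det}
\det\bigl(\alpha(I+N_m)-z(I+te_1e_m^T)\bigr)=(-1)^m\bigl((z-\alpha)^m+tz\alpha^{m-1}\bigr).
\end{equation}
For $t_1=-\gamma^m/(1+\gamma)$ and $t_2=-(-\gamma)^m/(1-\gamma)$, both blocks have the eigenvalue $1-\gamma^2$. Here $\varepsilon=\gamma^m/(1-\gamma)$, and Lemma~\ref{lm:key}(a) gives the bound on $\omega\varepsilon$.
\end{proof}

By (b), the coefficient $1/\pi$ of $\log s$ that \eqref{eq:UI} gives as $\varepsilon\to0$ cannot be lowered for the spectral norm. Letting $\gamma\to0$ in (c) shows that the constant $1$ in the hypothesis $\omega\varepsilon<1$ cannot be raised.

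\section{Relative perturbation bounds for a regular Hermitian QEP}\label{sec:QEP}

Let $M,C,K$ be Hermitian, with $M$ and $K$ nonsingular. As in \cite{BLMT}, we linearize \eqref{eq:QEP} by
\begin{equation}\label{eq:lin}
A=\begin{bmatrix}-K&0\\0&M\end{bmatrix},\qquad
B=\begin{bmatrix}C&M\\M&0\end{bmatrix},
\end{equation}
and form $(\wtd A,\wtd B)$ in the same way from $M+\delta M$, $C+\delta C$, $K+\delta K$.

\begin{theorem}\label{thm:QEP}
Split the spectrum of \eqref{eq:QEP} into disjoint nonempty sets $\sigma_1,\sigma_2$, and choose $X$ as in (H1) for the pair \eqref{eq:lin}. Take $\gamma$ and $\Gamma$ from Remark~\ref{rk:sep}, with $s=3\min\{\#\sigma_1,\#\sigma_2\}$, and put
\[
E=\begin{bmatrix}K^{-1}\delta K&0\\0&M^{-1}\delta M\end{bmatrix},\qquad
F=\begin{bmatrix}M^{-1}\delta M&0\\M^{-1}(\delta C-CM^{-1}\delta M)&M^{-1}\delta M\end{bmatrix}.
\]
If $\omega\varepsilon<1$, then the eigenspaces $\cX_1,\wtd\cX_1$ of the two linearizations satisfy \eqref{eq:F} and \eqref{eq:two}. They satisfy \eqref{eq:UI} in every unitarily invariant norm for which $\beta\varepsilon\le1/2$.
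\end{theorem}

\begin{proof}
The matrices $A$ and $B$ are nonsingular, and multiplication shows that $AE=\wtd A-A$ and $BF=\wtd B-B$. Apply Theorem~\ref{thm:main}.
\end{proof}

The norms $\|E\|_F$ and $\|F\|_F$ are the quantities $\delta a_F$ and $\delta b_F$ of \cite[Theorem~4.1]{BLMT}, so the two bounds can be compared through their coefficients.

\section{Examples}\label{sec:ex}

\begin{example}\label{ex:split}
Take the pair of Theorem~\ref{thm:sharp}(a) with $\kappa=1$ and $m_1=m\ge2$, and let $\delta B=te_me_m^T\oplus0$. By \eqref{eq:det}, for small $t>0$ the first block has $m$ simple eigenvalues within $O(t^{1/m})$ of $\lambda$. If $\wtd H$ is the first block of $\wtd B^{-1}\wtd A$, it follows that
\[
\|(\wtd H-\lambda I)^{m-1}\|_2\le\kappa_2(\wtd X)\,O(t^{(m-1)/m}).
\]
The left side tends to $\lambda^{m-1}>0$. So the right side of \eqref{eq:old} is at least a constant times $t^{1/m}$, whereas that of \eqref{eq:F} is $O(t)$.

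Next let $A=\Pi_2\oplus3$, $B=\Pi_2\oplus1$ and $\sigma_1=\{1\}$. This pair is semisimple, with $\kappa=1$ and $\gamma=1/2$. Let $\delta B=0$ and $\delta A=t\diag(1,\alpha^2,0)$, where $0<\alpha<1$. Then $\wtd H-I$ has norm $t$ and eigenvalues $\pm\alpha t$, so $\kappa_2(\wtd X)\ge1/\alpha$. For fixed small $t$, the bound \eqref{eq:old} tends to infinity as $\alpha\to0$. The bound \eqref{eq:F} is $O(t)$ uniformly in $\alpha$.
\end{example}

\begin{example}
Consider the QEP of \cite[Example~5.3]{BLMT}, with $M=\diag(1,2)$, $C=4I$ and $K=2I$. Let $\sigma_1=\{-1\}$ and $\sigma_2=\{-2\pm\sqrt2\}$, so that $m_1=2$ and $m_2=1$. The relative gap exceeds $1/4$, so we may take $\gamma=1/4$ and $\omega=25$. After a permutation,
\[
B^{-1}A=\begin{bmatrix}0&1\\-1&-2\end{bmatrix}\oplus\begin{bmatrix}0&1\\-2&-4\end{bmatrix}.
\]
For the first summand use the orthogonal basis $-0.4(1,1)^T$, $0.8(1,-1)^T$. For the second use unit eigenvectors, whose inner product is $3/\sqrt{17}$. This gives $\kappa^2=(\sqrt{17}+3)/(\sqrt{17}-3)<6.35$. By \eqref{eq:F}, every perturbation with $\|E\|_2+\|F\|_2\le10^{-4}$ satisfies
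\[
\|\sin\Theta\|_F\le160\,(\|E\|_F+\|F\|_F).
\]
For a perturbation of relative size $10^{-7}$, the values reported in \cite{BLMT} give the coefficient $\kappa_2(X)\kappa_2(\wtd X)\phi_i^{\max}\approx10^5$.
\end{example}

\begin{example}\label{ex:sing}
For possibly singular matrices, \cite[Theorem~3.1]{BLMT} bounds $\|\sin\Theta\|_F$ by a combination of $\phi_1^{\max}\|A^+\delta A\|_F$ and $\phi_2^{\max}\|\wtd B^+\delta B\|_F$, where ${}^+$ denotes the pseudo-inverse. Let
\[
A=\begin{bmatrix}0&0\\0&1\end{bmatrix},\quad
B=\begin{bmatrix}1&1\\1&2\end{bmatrix},\quad
\delta A=\begin{bmatrix}t&0\\0&0\end{bmatrix},\quad\delta B=0,\quad\sigma_1=\{0\}.
\]
Then $A^+\delta A=0$, so that bound is zero. But for $t\ne0$ the unperturbed eigenvector $e_1$ is not an eigenvector of the perturbed pair.

Similarly, let $A=\wtd A=I_2$, $B=e_1e_1^T$ and $\wtd B=vv^T$ with $v=(1,t)^T$. The eigenvector of the finite eigenvalue moves from $e_1$ to $v$. Yet the bound is again zero, because $\phi_2^{\max}=0$ when $\sigma_2$ consists of a simple eigenvalue at infinity. Both perturbations violate (H3).
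\end{example}

\section{Conclusions}\label{sec:con}

For relative perturbations below an explicit threshold, the eigenspaces of a regular pair obey a linear $\sin\Theta$ bound whose spectral data are those of the unperturbed pair alone. Below a norm-dependent threshold the bound extends to every unitarily invariant norm, at the additive cost of one triangular truncation. The power of the gap, and the logarithm in the spectral norm, cannot be improved even for Hermitian problems.

The constants are explicit in the Frobenius norm; we have not computed $c_m$ for the other norms. We also do not know whether $\Delta$ can be dropped from the hypothesis of Theorem~\ref{thm:main}(b) for every norm, as it can for the Frobenius and spectral norms.

\appendix
\section{Proof of Lemma~\ref{lm:key}}\label{app}

The \emph{multiplier norm} of a matrix $\Sigma$ is the norm of $W\mapsto\Sigma\circ W$ induced by $\|\cdot\|_\ui$. It is unchanged by transposition. A matrix $(x_iy_l)$ with $|x_i|,|y_l|\le1$ has multiplier norm at most $1$, since it acts by two diagonal contractions. Throughout, $f_k(w)=w^k/(1-w)^{k+1}$.

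\medskip\noindent\textbf{Part (a).}
In \eqref{eq:blocks} we have $(uI-N)^{-1}=\sum_{k<m}u^{-k-1}N^k$. For $z\in\Gamma$ we have $|u|\ge\gamma$, except possibly for $1\times1$ blocks of types W2 and W3, where $\{S_j,T_j\}=\{0,1\}$.

For type W1, the coefficient of $N^k$ in $T_j$ is $(1+u)u^{-k-1}=f_k(\lambda_j/z)$, of modulus at most $(1+\gamma)\gamma^{-k-1}$. The coefficients in $S_j$ are the same up to sign, except that the constant term is $-1/u$. For types W2 and W3 the coefficients of $N^k$ in $S_j$ and $T_j$ have modulus at most $\gamma^{-k}$. Summation gives the bound $\omega$. The inequalities for $\omega$ follow from $\gamma\le1/2$.

\medskip\noindent\textbf{Part (c).}
The Frobenius case is clear. After permuting rows and columns, a staircase acts as a block triangular truncation. The Schatten case is therefore Macaev's theorem \cite[Chapter~III]{GK}: for $1<p<\infty$, block triangular truncation is bounded in the Schatten $p$-norm by a constant depending only on $p$.

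For the general bound we embed in a circulant, following the idea of \cite{Mathias}. Let $b^{(1)}<\dots<b^{(s)}$ include the values of the $b_i$, and write $b_i=b^{(\alpha_i)}$. Discard the zero columns of $\Sigma$, and let $\delta_l$ be the least index with $a_l<b^{(\delta_l)}$. Then $\Sigma_{il}=\chi(\alpha_i-\delta_l)$, where $\chi$ is the indicator of $\{0,\dots,s-1\}$ in $\mathbb Z/2s\mathbb Z$. Expanding $\chi$ in characters bounds the multiplier norm by the sum of the moduli of its Fourier coefficients, which is
\[
\frac12+\frac1{2s}\sum_{j=1}^s\csc\frac{(2j-1)\pi}{2s}.
\]
The terms $j=1$ and $j=s$ contribute at most $1/2$ each. For $s\ge3$, by convexity the other terms contribute at most
\[
\frac1{2\pi}\int_{\pi/s}^{\pi-\pi/s}\csc x\,dx=\frac1\pi\log\cot\frac\pi{2s}\le\frac{\log s}\pi .
\]

\medskip\noindent\textbf{Part (b).}
Let $z_i\in\Gamma$, and let the $\lambda_l$ be finite nonzero eigenvalues, with repetitions allowed. We first show that the multiplier norm of $\bigl(f_k(\lambda_l/z_i)\bigr)_{i,l}$ is at most
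\begin{equation}\label{eq:mult}
\Delta+O(\gamma^{-1})\quad\text{for }k=0,\qquad O(\gamma^{-k-1})\quad\text{for }1\le k\le m .
\end{equation}
In this part all implied constants depend only on $m$.

\emph{Smoothing.} Work on the cylinder $\mathbb C/2\pi\ii\mathbb Z$, with variable $\zeta=x+\ii y$. Put $g(\zeta)=(1-e^\zeta)^{-1}$ and $\zeta_{il}=\log\lambda_l-\log z_i$. Since $|e^{-\zeta_{il}}-1|\ge\gamma$, each $\zeta_{il}$ has distance at least $\rho=\gamma/2$ from the pole of $g$.

Fix a smooth radial probability density $\psi$ with compact support in the open unit disc, and put $\psi_\rho(\zeta)=\rho^{-2}\psi(\zeta/\rho)$. The transform $\what\psi(\xi,q)=\iint\psi\,e^{-\ii(\xi x+qy)}dx\,dy$ decays faster than any power. By the mean value property, $\psi_\rho*g=g$ near each $\zeta_{il}$.

Write $g=\mathbf 1_{x<0}+g_0$. The function $g_0$ is integrable on the cylinder. It equals $\sum_{q\ge1}e^{q\zeta}$ for $x<0$ and $-\sum_{q\le-1}e^{q\zeta}$ for $x>0$. Hence
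\[
\frac1{2\pi}\int_{\mathbb R}\int_0^{2\pi}g_0\,e^{-\ii(\xi x+qy)}\,dy\,dx
=\begin{cases}(q-\ii\xi)^{-1},&q\in\mathbb Z\setminus\{0\},\\0,&q=0.\end{cases}
\]
Let $H=\psi_\rho*\mathbf 1_{x<0}$, a function of $x$ alone. Fourier inversion gives
\begin{align}
(\psi_\rho*g)(\zeta)&=H(x)+\frac1{2\pi}\sum_{q\ne0}\int_{\mathbb R}
\frac{\what\psi(\rho\xi,\rho q)}{q-\ii\xi}\,e^{\ii(\xi x+qy)}\,d\xi,\label{eq:four}\\
H'(x)&=-\frac1{2\pi}\int_{\mathbb R}\what\psi(\rho\xi,0)\,e^{\ii\xi x}\,d\xi .\label{eq:H}
\end{align}
Evaluated at the points $\zeta_{il}$, each exponential here has multiplier norm $1$.

\emph{The case $k=0$.} Bound $|\what\psi(v)|$ by a multiple of $(1+|v|)^{-3}$, and compare the sum over $q\ne0$ with an integral. The second term of \eqref{eq:four} then has multiplier norm at most a constant times
\[
\int_{\mathbb R^2}\frac{dv}{|v|(1+\rho|v|)^3}=O(\rho^{-1}).
\]
For the first term put $a_l=\log|\lambda_l|$, and write $\log|z_i|=b_i+d_i$ with $b_i\in(\log2)\mathbb Z$ and $0\le d_i<\log2$. The $b_i$ take at most $s$ values, and
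\[
H(a_l-b_i-d_i)=H(a_l-b_i)-d_i\int_0^1H'(a_l-b_i-td_i)\,dt .
\]
By \eqref{eq:H}, the last term has multiplier norm $O(\rho^{-1})$. The matrix with entries
\[
H(a_l-b_i)=\iint\psi_\rho(x+\ii y)\,\mathbf 1_{a_l<b_i+x}\,dx\,dy
\]
is an average of staircases with $s$ steps, so its multiplier norm is at most $\Delta$. This proves \eqref{eq:mult} for $k=0$.

\emph{The case $k\ge1$.} For $1\le j\le m$, differentiate \eqref{eq:four} $j$ times in $x$. By \eqref{eq:H} and $|\xi|\le|q-\ii\xi|$, the matrix $\bigl(g^{(j)}(\zeta_{il})\bigr)$ has multiplier norm at most
\[
\frac1{2\pi}\sum_{q\in\mathbb Z}\int_{\mathbb R}|\xi|^{j-1}|\what\psi(\rho\xi,\rho q)|\,d\xi
=O(\rho^{-j})+O(\rho^{-j-1}).
\]
The two terms come from $q=0$ and $q\ne0$, on bounding $|\what\psi(v)|$ by a multiple of $(1+|v|)^{-j-2}$. Now
\[
k!\,f_k(e^\zeta)=\partial_\zeta(\partial_\zeta-1)\cdots(\partial_\zeta-k+1)\,g(\zeta)
\]
is a linear combination of $g',\dots,g^{(k)}$. This completes the proof of \eqref{eq:mult}.

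\emph{Assembling the blocks.} Let $\mathbf N$ be the direct sum of the shifts of all the blocks. Then $T(z)=\sum_{k<m}D_k(z)\mathbf N^k$, where $D_k(z)=\diag(d_{k,l}(z))$ is scalar on each block. The scalar is
\begin{itemize}
\item $f_k(\lambda_j/z)$ for type W1;
\item $z^{-k}$ for type W2;
\item $0$ if $k=0$, and $-z^k$ if $k\ge1$, for type W3.
\end{itemize}
On $1\times1$ blocks of types W2 and W3 we take the scalar to be $0$ for $k\ge1$. Thus
\[
\sum_ie_ie_i^TW\,T(z_i)=\sum_{k<m}\Bigl(\bigl(d_{k,l}(z_i)\bigr)_{i,l}\circ W\Bigr)\mathbf N^k .
\]
Since $D_k$ commutes with $\mathbf N$, the column version has the same form, with transposed multipliers and $\mathbf N^k$ on the left.

Split each multiplier according to the three types. The W1 part is bounded by \eqref{eq:mult}. Each of the other two parts selects a set of columns and scales the rows by numbers of modulus at most $\gamma^{-k}$. Hence $[T]\le\Delta+O(\gamma^{-m})$, and $[S]\le1+[T]$.

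Finally, $z\,\partial_z$ maps $f_k(\lambda/z)$ to $-kf_k(\lambda/z)-(k+1)f_{k+1}(\lambda/z)$, and $z^{\pm k}$ to $\pm kz^{\pm k}$. So only $f_1,\dots,f_m$ occur in $zT'(z)$, and the same argument gives $[zT']=O(\gamma^{-m-1})$. \qed

\end{document}
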